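# Minimax Limits of an Interval Catch Digraph Family for Testing Uniformity

Claude

*Autonomous unpublished manuscript*

**Short title:** Minimax Limits of PICD Tests

## Abstract

The parameterized interval catch digraph (PICD) of Ceyhan (2020) has an expansion parameter $1<r<\infty$ and a centrality parameter $0<c<1$. For testing uniformity, it is built from $n$ points and $m$ equal subintervals of $(0,1)$. We study how much any test based on this digraph can achieve. Among densities bounded away from zero and infinity, the digraph identifies the uniform density if and only if $r\le r^*=1/\max(c,1-c)$. We then consider $s$-Hölder densities with values in $[1/2,2]$. For $s>1/2$ and fixed $m$, the smallest uniformly detectable $L^2$ distance from uniformity has order
$$n^{-s/(2s+1-\min(d,1/2))},$$
up to logarithmic factors on two exceptional parameter sets. Here $d=d(r,c)$ is the Hausdorff dimension of the survivor set of a piecewise linear map with a hole. In this setting the digraph attains the exponent of the full sample exactly when $d\ge1/2$, which for $c=1/2$ means $r\le4$. We also obtain the rate when $m$ grows with $n$. The lower bounds hold for every $s>0$.

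## 1 Introduction

An interval catch digraph attaches an interval to each vertex and draws an arc to every other vertex in that interval. Random digraphs of this kind include the class cover catch digraph of Priebe et al. (2001) and its two-parameter extension, the PICD. Ceyhan (2020) derived the distribution of the domination number of the PICD and showed that, for uniform data, its limit is non-degenerate only at $r=r^*$. He used this statistic to test uniformity and proved consistency against segregation and association alternatives. His simulations also use the arc density, with $r$ as large as 10.

In this article we ask how far these tests can be improved if *any* statistic of the digraph is allowed. The benchmark is due to Ingster (1987); see also Arias-Castro et al. (2018). When the sample itself is observed, the smallest uniformly detectable $L^2$ distance for $s$-Hölder densities has order $n^{-2s/(4s+1)}$.

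We find two thresholds. The first is $r^*$, above which some bounded non-uniform densities generate exactly the same random digraph as the uniform density. The second occurs where a Hausdorff dimension $d(r,c)$ crosses $1/2$. For $d<1/2$ and fixed $m$, we prove a lower bound that exceeds Ingster's by a power of $n$. For $s>1/2$, we construct tests that attain the exponent of our lower bound for all $(r,c)$ and all $m$.

The closest earlier results concern single statistics. Ceyhan (2008, 2020) observed that different densities can share the limit law of the domination number. The stochastic ordering proposition in the supplement of Ceyhan (2020) gives a commutation condition on the distribution function that makes the exact laws agree. We construct non-trivial solutions of such commutation relations and apply them to the whole digraph. The use of adjacency-preserving homeomorphisms to obtain equal random graphs appears for interval graphs in Diaconis et al. (2013). Recovery of positions from other unweighted geometric graphs is studied by Hashimoto et al. (2015) and Díaz et al. (2020). We know of no earlier determination of the minimax rate over all PICD tests.

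We borrow several standard tools. Random-sign mixtures and multiscale $\chi^2$ tests come from Ingster (1987, 2000). Our cylinder count follows the argument of Rényi (1957) for $\beta$-expansions. The relation between cylinder growth and dimension is well known (Raith, 1994; Kalle et al., 2020), as is the smoothing effect of averaging over inverse branches of an expanding map (Ruelle, 1989).

Section 2 describes the PICD through an interval map. Section 3 treats identifiability, Section 4 gives the lower bound, and Section 5 gives the matching tests. Section 6 contains discussion and conclusions. Two lemmas are proved in the Supplementary Materials.

## 2 The PICD and an Associated Interval Map

The reference points $\{0,1/m,\dots,1\}$ divide $(0,1)$ into $m$ *cells*. Each cell has an affine *local coordinate* in $(0,1)$. Fix $1<r<\infty$. By reflection we assume throughout that $0<c\le1/2$, so that $r^*=1/(1-c)$. In local coordinates, the proximity region of $x$ is
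$$N(x)=\begin{cases}(0,\min(1,rx)),&x<c,\\ (\max(0,1-r(1-x)),1),&x>c.\end{cases}$$
The case $x=c$ has probability zero, and we set $N(c)=(0,1)$.

Let $X_1,\dots,X_n$ be iid with density $f$ on $(0,1)$. The PICD has an arc from $i$ to $j\ne i$ if $X_i$ and $X_j$ lie in the same cell and $X_j\in N(X_i)$. A *PICD test* is a possibly randomized test of $H_o:f=1$ that sees only the arcs and the cell of each vertex. Labels can be assigned at random, so this is equivalent to seeing the list of the $m$ subdigraphs up to isomorphism.

### 2.1 The Map and Its Survivor Set

Put
$$a=\min(c,1/r),\quad b=\max(c,1-1/r),\quad \Lambda_0=(0,a),\quad H=[a,b],\quad \Lambda_1=(b,1).$$
Let $\psi_0(y)=y/r$ and $\psi_1(y)=1-(1-y)/r$, and define $T=\psi_u^{-1}$ on $\Lambda_u$. Then
$$N(x)=(0,Tx)\ \text{ on }\Lambda_0,\qquad N(x)=(0,1)\ \text{ on }H,\qquad N(x)=(Tx,1)\ \text{ on }\Lambda_1.\tag{1}$$

An orbit of $T$ ends when it enters the *hole* $H$. The *survivor set* consists of the points whose orbits never end, and $d=d(r,c)$ denotes its Hausdorff dimension. If $r\le r^*$, then $H=\{c\}$ and $d=1$. If $r>r^*$, then $a<b=1-1/r$.

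For a word $w\in\{0,1\}^k$, let $\psi_w=\psi_{w_1}\circ\dots\circ\psi_{w_k}$ and define the *cylinder*
$$[w]=\{x:T^{j-1}x\in\Lambda_{w_j}\text{ for }1\le j\le k\}.$$
On $[w]$ we have $T^k=\psi_w^{-1}$. For $r>r^*$, induction shows that each nonempty cylinder has an image $T^k[w]=(0,t_w)$, where
$$t_\emptyset=1,\qquad t_{w0}=r\min(t_w,a),\qquad t_{w1}=r(t_w-b)\ \text{ if }t_w>b.\tag{2}$$
If $t_w\le b$, then $[w1]$ is empty. We write $t_w$ only for nonempty cylinders. Let $\nu_k$ be the number of nonempty cylinders of length $k$. Set $t_*=ra$ if $ra>b$ and $t_*=1$ otherwise, so that $t_*>b$. Define
$$W_k=\{w\in\{0,1\}^k:t_w\ge t_*\}.$$

Below, $C$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on $n$, $m$, $f$ or the length of a word. The symbol $\asymp$ means equality up to such constants.

**Lemma 2.1.** *Let $r>r^*$.*

1. *At most one point of $(a,b)$ is of the form $t_w$.*
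2. *We have $|W_k|\asymp r^{kd}$ and $d<1$.*
3. *The condition $ra\le b$ is equivalent to $cr^2\le r-1$. Under it, $d=0$, $\nu_k=k+1$, and $t_w\le ra$ unless $w=1^k$. Otherwise $\nu_k\asymp r^{kd}$.*
4. *We have $d\le\log2/\log r$, with equality if $r\ge1/c$.*

### 2.2 The Detection Radius

For $s>0$, let $\ell$ be the largest integer less than $s$, and put
$$[f]_s=\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{s-\ell}}.$$
For $L>0$, let $\mathcal F_s(L)$ be the set of densities on $(0,1)$ with $1/2\le f\le2$ and $[f]_s\le L$.

Fix $\alpha\in(0,1)$. The *detection radius* $\delta_{n,m}$ is the infimum of those $\delta$ for which some PICD test $\varphi$ satisfies
$$\mathbf E_1\varphi+\sup\{\mathbf E_f(1-\varphi):f\in\mathcal F_s(L),\ \|f-1\|_2\ge\delta\}\le\alpha.$$
With $d_0=\min(d,1/2)$ and $m_0=n^{2/(4s+1)}$, define
$$\rho_{n,m}=\Bigl(n\,\min(m,m_0)^{1/2-d_0}\Bigr)^{-s/(2s+1-d_0)}.\tag{3}$$
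Then $\rho_{n,m}\ge n^{-2s/(4s+1)}$, with equality if $d\ge1/2$ or $m\ge m_0$.

**Summary of results.**

- Among densities bounded away from zero and infinity, the PICD identifies uniformity exactly when $r\le r^*$.
- For $s>0$ we have $\delta_{n,m}\ge\kappa\rho_{n,m}$, with a logarithmic loss if $cr^2=r-1$.
- For $s>1/2$ we have $\delta_{n,m}\le C\rho_{n,m}$, with a logarithmic loss if $d=1/2$.

### 2.3 Quantities Observable from the Digraph

Call the first $\lfloor n/2\rfloor$ vertices *anchors*. A function of a point $x$ is *observable* if it can be computed from the PICD of the anchors, the cell of $x$, and the arcs between $x$ and the anchors. A set is observable if its indicator is. Given the anchors, the values of an observable function at the other vertices are iid and are available to a PICD test.

**Lemma 2.2.** *Fix $\Gamma\ge1$. Let $m\le n^{2/3}$ and $\varepsilon=m(\log n)^2/n$. There is a set of anchor configurations, called regular, whose probability tends to one uniformly in $m$ and in densities with $1/\Gamma\le f\le\Gamma$. For large $n$ and regular anchors, the following hold in each cell, after a possible reflection of its local coordinate that depends only on the anchors.*

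1. *If $r\le r^*$, there is an observable $\hat x\in(0,1)$ with $|\hat x-x|\le C\varepsilon$ for almost all $x$.*
2. *If $r>r^*$, there are observable intervals $A_0$ and $B$ with*
$$(0,a/2)\subset A_0\subset(0,ra),\qquad (0,b)\subset B\subset(0,t_*).$$
*Each of $A_0$, $B$ and $A_1:=(0,1)$ has nested partitions $\mathcal P_j$ into $2^j$ observable intervals of length $\asymp2^{-j}$, for all $j\ge0$ with $2^j\varepsilon\le\kappa$.*
3. *If $r>r^*$ and $J\subset(0,t_w)$ is an observable interval, there is an observable set $E(w,J)$ with*
$$|E(w,J)\,\triangle\,\psi_w(J)|\le C\varepsilon.$$
*These sets are pairwise disjoint as $w$ ranges over words of one length and $J$ ranges over disjoint intervals.*

## 3 Identifiability of the Uniform Distribution

Let $r>r^*$. By Lemma 2.1 we can fix a nonempty open interval $O\subset(a,b)$ that contains no $t_w$. If $ra<b$, we choose $O\subset(ra,b)$. Let
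$$V_k=\{w\in\{0,1\}^k:O\subset(0,t_w)\},\qquad V=\bigcup_{k\ge0}V_k.$$
Lemma 2.1(3) gives
$$|V_k|\le Cr^{kd}\ \text{ if }cr^2\ne r-1,\qquad |V_k|\le k+1\ \text{ if }cr^2=r-1.\tag{4}$$
The intervals $\psi_w(O)$, $w\in V$, are disjoint. Since $O$ contains no $t_w$, their union is exactly the set of points whose orbits end in $O$.

**Lemma 3.1.** *Let $h_0$ be an increasing homeomorphism of $O$. Define $h=\psi_w\circ h_0\circ\psi_w^{-1}$ on $\psi_w(O)$ for $w\in V$, and $h(x)=x$ elsewhere. Then $h$ is an increasing bijection of $(0,1)$, and*
$$y\in N(x)\iff h(y)\in N(h(x)).$$

**Proof:** The map $h$ sends each of a family of disjoint intervals increasingly onto itself and fixes all other points. It is therefore an increasing bijection, and it preserves $\Lambda_0$, $H$ and $\Lambda_1$.

Let $x\in\Lambda_u$. If $x=\psi_{uw}(y)$ with $uw\in V$ and $y\in O$, then $w\in V$ and $T(hx)=\psi_w(h_0y)=h(Tx)$. If the orbit of $x$ does not end in $O$, then $h$ fixes both $x$ and $Tx$. Hence $hT=Th$, and the claim follows from (1). $\blacksquare$

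Fix a nonzero $G\in C_c^\infty(O)$ with $|G'|\le1$, extended by zero to $\mathbb R$. For $|\theta|\le1/2$, let $h^\theta$ be the map of Lemma 3.1 with $h_0=\mathrm{id}+\theta G$, and put
$$\phi_\theta=\bigl((\mathrm{id}+\theta G)^{-1}\bigr)'-1.$$
The function $\phi_\theta(y)$ is jointly smooth, is supported in the support of $G$, and vanishes at $\theta=0$. Together with a change of variables, this gives
$$[\phi_\theta]_s\le C|\theta|,\qquad \|\phi_\theta\|_1=|\theta|\,\|G'\|_1,\qquad 2/3\le1+\phi_\theta\le2.\tag{5}$$

**Theorem 3.2 (Main Result 1).** *Fix $m\ge1$ and $1<r<\infty$. The following are equivalent:*

1. *$r>r^*$.*
2. *Some non-uniform density, bounded away from zero and infinity, gives the PICD its null distribution for every $n$.*

**Proof:** Let $r>r^*$ and $0<\theta\le1/2$. Apply $h^\theta$ in each cell to a uniform sample. By Lemma 3.1 the digraph is unchanged. In local coordinates the new sample has density $1+\sum_{w\in V}\phi_\theta\circ\psi_w^{-1}$, which is non-uniform and lies in $[2/3,2]$.

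Let $r\le r^*$, and let $f$ be bounded away from zero and infinity. In a given cell, consider the Kolmogorov distance between $\mathcal U(0,1)$ and the empirical distribution of the values $\hat x$ at the non-anchors. By Lemma 2.2(1), it converges in probability to the corresponding distance for the conditional law of that cell, since reflection does not change this distance. If the PICD has its null distribution for every $n$, the limit is zero. So $f$ is constant on each cell, and the cell counts force $f=1$. $\blacksquare$

## 4 A Lower Bound for Smooth Alternatives

The density in Theorem 3.2 oscillates at arbitrarily small scales. To obtain a smooth density, we keep only the words shorter than some $K$. By Lemma 3.1, detecting the part that is kept is as hard as detecting the part that is removed. The removed part occupies a set of measure about $r^{-K(1-d)}$.

**Proposition 4.1.** *Let $r>r^*$, $s>0$ and $m\le m_0$. Put $\eta=(nm^{1/2-d})^{-1/(2s+1-d)}$, and let $0<\theta\le\kappa\eta^s$ with $\kappa$ sufficiently small. There are densities $f_\sigma\in\mathcal F_s(L)$ and $g_\sigma$, indexed by $\sigma\in\{-1,1\}^m$, with the following properties.*

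1. *The PICD has the same distribution under $f_\sigma$ and $g_\sigma$.*
2. *We have $\|f_\sigma-1\|_1\ge\theta\|G'\|_1$. The Kolmogorov distance between $f_\sigma$ and the uniform law is at least $\theta\|G\|_\infty/m$.*
3. *We have $\int g_\sigma g_{\sigma'}=1+(q/m)\sum_i\sigma_i\sigma_i'$, where*
$$0\le nq/\sqrt m\le C\theta^2\eta^{-2s}.$$
*If $cr^2=r-1$, the last bound has an additional factor $\log n$.*

**Proof:** The condition $m\le m_0$ is equivalent to $m\eta\le1$. Let $K\ge1$ be the least integer with $r^{-K}<m\eta$. In the local coordinate of cell $i$, set
$$f_\sigma=1+\sum_{w\in V,\ |w|<K}\phi_{\sigma_i\theta}\circ\psi_w^{-1},\qquad g_\sigma=1+\sigma_i\theta\sum_{w\in V,\ |w|\ge K}G'\circ\psi_w^{-1}.$$
Every summand has integral zero, and the summands have disjoint supports. So both functions are densities.

Apply $h^{\sigma_i\theta}$ in cell $i$. On $\psi_w(O)$ with $|w|\ge K$, its derivative equals $g_\sigma$, so it carries $g_\sigma$ to the density $1$. On $\psi_w(O)$ with $|w|<K$, it carries $g_\sigma=1$ to $f_\sigma$. Elsewhere it is the identity. It therefore carries $g_\sigma$ to $f_\sigma$, and Lemma 3.1 gives (1).

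In the global coordinate, $f_\sigma-1$ is a finite sum of disjointly supported copies of $\phi_{\pm\theta}$. Each is compressed by a factor $mr^{|w|}\le1/\eta$. By (5), $[f_\sigma]_s\le2C\theta\eta^{-s}\le L$, so $f_\sigma\in\mathcal F_s(L)$. The term of the empty word gives both bounds in (2).

The identity in (3) holds with
$$q=\theta^2\|G'\|_2^2\sum_{k\ge K}|V_k|r^{-k}.$$
By (4) and $d<1$, we have $q\le C\theta^2(m\eta)^{1-d}$. If $cr^2=r-1$, there is an extra factor $K\le C\log n$. Finally, $nm^{1/2-d}\eta^{1-d}=\eta^{-2s}$. $\blacksquare$

**Theorem 4.2 (Main Result 2).** *Fix $1<r<\infty$, $0<c\le1/2$, $s>0$, $L>0$ and $\alpha\in(0,1)$. For all large $n$ and all $m\ge1$,*
$$\delta_{n,m}\ge\begin{cases}\kappa\,\rho_{n,m},&cr^2\ne r-1,\\ \kappa\,\rho_{n,m}/\sqrt{\log n},&cr^2=r-1.\end{cases}$$

**Proof:** Suppose first that $d<1/2$ and $m\le m_0$. Then $r>r^*$, and $\eta^s=\rho_{n,m}$ in Proposition 4.1. Take $\theta=\kappa\eta^s$, divided by $\sqrt{\log n}$ if $cr^2=r-1$. Let $Z=2^{-m}\sum_\sigma\prod_{j\le n}g_\sigma(X_j)$. For independent uniform sign vectors $\sigma$ and $\sigma'$,
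$$\mathbf E_1Z^2=\mathbf E\Bigl(1+\frac qm\sum_i\sigma_i\sigma_i'\Bigr)^n\le\cosh^m\Bigl(\frac{nq}m\Bigr)\le\exp\Bigl(\frac{n^2q^2}{2m}\Bigr)\le e^{C\kappa^4}.\tag{6}$$
For every test, the size plus the average type II error over the $g_\sigma$ is at least $1-\frac12(\mathbf E_1Z^2-1)^{1/2}$. This exceeds $\alpha$ when $\kappa$ is small. A PICD test has the same error under $f_\sigma$ as under $g_\sigma$. Since $\|f_\sigma-1\|_2\ge\theta\|G'\|_1$, the bound follows.

In the remaining cases $\rho_{n,m}=n^{-2s/(4s+1)}$, and Ingster's construction applies. Divide $(0,1)$ into $M=\lceil m_0\rceil$ equal intervals. On each, add to the uniform density a rescaled smooth bump of mean zero and height $\kappa M^{-s}$, with a random sign. These densities belong to $\mathcal F_s(L)$ and are at distance $\asymp M^{-s}$ from $1$. Inequality (6) holds for them, with $M$ in place of $m$ and $q\le C\kappa^2M^{-2s}$. $\blacksquare$

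**Remark 4.3.** The maps $h^\theta$ are increasing, so Theorem 4.2 remains true when the test is also given the ranks of the vertices. The proof gives the same bound for separation in $L^1$. $\square$

A comparison with the Kolmogorov–Smirnov (KS) test is available for every $r>r^*$.

**Corollary 4.4.** *Fix $m$, $r>r^*$, $s>0$ and $L>0$. There is a sequence in $\mathcal F_s(L)$ against which the KS test at any fixed level has power tending to one, while the power of every PICD test exceeds its size by at most $o(1)$.*

**Proof:** In Proposition 4.1 take $\theta=\eta^s/\log n$ and one fixed $\sigma$. The $\chi^2$ divergence of a sample from $g_\sigma$ with respect to a uniform sample is $(1+q)^n-1\to0$. On the other hand, $\sqrt n\,\theta\to\infty$ because $d<1$. Apply parts (1) and (2) of the proposition. $\blacksquare$

## 5 PICD Tests Attaining the Lower Bound

**Theorem 5.1 (Main Result 3).** *Fix $1<r<\infty$, $0<c\le1/2$, $s>1/2$, $L>0$ and $\alpha\in(0,1)$. For all large $n$ and all $m\ge1$,*
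$$\delta_{n,m}\le\begin{cases}C\rho_{n,m},&d\ne1/2,\\ \rho_{n,m}(\log n)^C,&d=1/2.\end{cases}$$

When $r>r^*$, the digraph does not reveal the length of an observable interval $J$. It does allow us to compare the mass of $J$ with the masses of its small copies $\psi_w(J)$, on which a smooth density is nearly polynomial. We make this comparison at every scale.

### 5.1 Testable Functionals

If $m\le m_0$, then $m\le n^{2/3}$. In that case we condition on regular anchors, with $\Gamma=2$, and use the coordinates of Lemma 2.2. The reflections change neither $L^2$ norms nor Hölder seminorms within a cell. Irregular anchors add $o(1)$ to the error probabilities. If $m>m_0$, we use only cell memberships.

A functional $\Delta(f)\ge0$, which may depend on the anchors, is *testable at radius $R$ with error $\alpha'$* if there is a PICD test with two properties. It has conditional size at most $\alpha'$, and it has conditional power at least $1-\alpha'$ whenever $f\in\mathcal F_s(L)$ and $\Delta(f)\ge R$.

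**Lemma 5.2.** *Let $\xi$ be an observable function with values in $\mathbb R^M$. Suppose that for all $f\in\mathcal F_s(L)$ and $u\in\mathbb R^M$,*
$$\operatorname{Var}_f(u\cdot\xi)\le C\lambda|u|^2,\qquad |\mathbf E_1\xi|\le C\zeta,\qquad |\mathbf E_f\xi|\ge\kappa\Delta(f)-C\zeta.$$
*Put $t^2=\lambda\sqrt M/n$. Then $\Delta$ is testable with any error $\alpha'\in(0,1)$ at radius $C'(t/\sqrt{\alpha'}+\zeta)$, where $C'$ does not depend on $\alpha'$.*

**Proof:** Let $\mu$ and $\Sigma$ be the mean and covariance of $\xi$. Let $U$ be the average of $\xi(X_i)\cdot\xi(X_j)$ over distinct pairs among the $n'=\lceil n/2\rceil$ non-anchors. Then $\mathbf EU=|\mu|^2$ and
$$\operatorname{Var}U=\frac{4\mu^\top\Sigma\mu}{n'}+\frac{2\operatorname{tr}\Sigma^2}{n'(n'-1)}\le C(t^2|\mu|^2+t^4).$$
Reject when $U>\tau^2$, where $\tau$ is a large constant times $t/\sqrt{\alpha'}+\zeta$. Under $H_o$ we have $|\mu|\le\tau/2$. If $\Delta(f)$ is at least a suitable multiple of $\tau$, then $|\mu|\ge2\tau$. In both cases Chebyshev's inequality bounds the error by $Ct^2/\tau^2\le\alpha'$. $\blacksquare$

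We use this lemma in two ways.

**Histogram test.** Suppose that $(0,1)$, in the global coordinate, is partitioned into $M$ known intervals $J$ of length $\asymp1/M$. Suppose that disjoint observable sets $\hat J$ satisfy $|\hat J\triangle J|\le C\zeta/M$, with $\zeta\le1$. Let $\Pi$ be the orthogonal projection onto step functions on this partition. Lemma 5.2 applies with $\xi_J=\sqrt M(\mathbf I_{\hat J}-|J|)$ and $\lambda=1$. So $\|\Pi(f-1)\|_2$ is testable at radius
$$C\bigl(M^{1/4}(\alpha'n)^{-1/2}+\zeta\bigr).\tag{7}$$

**Comparison test.** Let $r>r^*$, $m\le m_0$ and $A\in\{A_0,A_1,B\}$. Write $\|v\|_A^2$ for the average over cells of $\int_Av^2$, each cell using its own interval $A$. In particular $\|\cdot\|_{A_1}=\|\cdot\|_2$. Let $\Pi_j$ be the projection onto step functions on the partitions $\mathcal P_j$ of $A$. For a nonempty set $W$ of words of length $k$ with $A\subset(0,t_w)$, put
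$$P_Wf=\frac1{|W|}\sum_{w\in W}f\circ\psi_w,\qquad \pi_W=|W|r^{-k}.$$

**Lemma 5.3.** *If $2^jr^k\varepsilon\le\kappa$, then $\|\Pi_j(f-P_Wf)\|_A$ is testable with error $\alpha'$ at radius*
$$C\bigl((m2^j)^{1/4}(\alpha'n\pi_W)^{-1/2}+2^jr^k\varepsilon\bigr).\tag{8}$$

**Proof:** Let $M=m2^j$. For each cell and each $J\in\mathcal P_j$ in it, define
$$\xi_J=\sqrt M\Bigl(\mathbf I_J-\pi_W^{-1}\sum_{w\in W}\mathbf I_{E(w,J)}\Bigr).$$
By Lemma 2.2(3),
$$\mathbf E_f\xi_J=\frac{\sqrt M}m\Bigl(\int_J(f-P_Wf)+O(r^k\varepsilon)\Bigr).$$
Since $|J|\asymp2^{-j}$, the main terms form a vector of norm $\asymp\|\Pi_j(f-P_Wf)\|_A$, which is zero under $H_o$. The errors form a vector of norm at most $C2^jr^k\varepsilon$.

The intervals $J$ are disjoint and have probability at most $C/M$. The sets $\bigcup_wE(w,J)$ are disjoint and have probability at most
$$Cm^{-1}|W|(r^{-k}2^{-j}+\varepsilon)\le C\pi_W/M.$$
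Hence $\mathbf E_f(u\cdot\xi)^2\le C(1+\pi_W^{-1})|u|^2$. The intervals $\psi_w(A)$ are disjoint, so $\pi_W\le C$. Apply Lemma 5.2 with $\lambda=1/\pi_W$. $\blacksquare$

We also need two approximation bounds. They hold for any nested partitions into intervals of length $\asymp2^{-j}$. Let $Q_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\ell$ on $\mathcal P_j$. Taylor's theorem gives
$$\|v-Q_jv\|\le C2^{-js}[v]_s.\tag{9}$$
Poincaré's inequality and the equivalence of norms on polynomials give $\|(I-\Pi_{j+p})Q_jv\|\le C_02^{-p}\|v\|$. Therefore
$$(1-C_02^{-p})\|v\|\le\|\Pi_{j+p}v\|+\|v-Q_jv\|.\tag{10}$$
Fix an integer $p\ge0$ with $C_02^{-p}\le1/2$. In local coordinates, we have $[f]_s\le Lm^{-s}$ and $[P_Wf]_s\le L(mr^k)^{-s}$ in each cell.

### 5.2 Proof of Theorem 5.1

Write $\rho=\rho_{n,m}$, $\eta=\rho^{1/s}$ and $\alpha'=\alpha/9$.

**Case (A): $m>m_0$.** Let $j$ be the largest integer with $2^{j+p}\le m_0$. For $l\le j+p$, cut the global interval at the points $\lfloor im2^{-l}\rfloor/m$. This gives nested partitions into unions of cells, with lengths $\asymp2^{-l}$. By (9) and (10),
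$$\|f-1\|_2\le2\|\Pi_{j+p}(f-1)\|_2+C\rho.$$
By (7) with $\zeta=0$, the norm on the right is testable at radius $Cm_0^{1/4}n^{-1/2}=C\rho$.

In the other cases $m\le m_0$, so $m\eta\le1$. Define $j_*\ge0$ by $2^{j_*}\le1/(m\eta)<2^{j_*+1}$. From (3),
$$\rho^2\asymp n^{-1}(m2^{j_*})^{1/2}\,2^{j_*(1/2-d_0)}.\tag{11}$$
Since $\eta\ge n^{-2/(4s+1)}$, we also have
$$2^{j_*}\varepsilon\le\frac{(\log n)^2}{n\eta}\le\rho\,(\log n)^2\,n^{-(2s-1)/(4s+1)}.\tag{12}$$
Because $s>1/2$, this is smaller than $\rho$ by a power of $n$.

**Case (B): $m\le m_0$ and $r\le r^*$.** Divide each cell into $2^{j_*+p}$ equal intervals $J$, and let $\hat J=\{x:\hat x\in J\}$. The histogram test applies with $\zeta=2^{j_*}\varepsilon$. Its radius is at most $C\rho$ by (11) and (12). Inequalities (9) and (10) finish the argument as in Case (A).

**Case (C): $m\le m_0$ and $r>r^*$.** For $1\le j\le j_*$, put $\omega_j=1+\min(j,j_*-j)$, so that $\sum_j\omega_j^{-2}<4$. Let $p_j$ and $k_j$ be the least nonnegative integers with
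$$C_02^{-p_j}\le\tfrac12\omega_j^{-2},\qquad r^{k_j}\ge2^{j_*-j}\omega_j^{2/s}.$$
Write $f_j=P_{W_{k_j}}f$, and let $\bar f$ be the function of cell averages of $f$. We test the functionals
$$\Delta_j=\|\Pi_{j+p_j}(f-f_j)\|_B\quad(1\le j\le j_*),$$
$$\Delta'_u=\|\Pi_{j_*+p}(f-f\circ\psi_u)\|_{A_u}\quad(u=0,1),\qquad \Delta''=\|\bar f-1\|_2.$$

*Step 1: the functionals control the distance from uniformity.* We claim that
$$\|f-1\|_2\le C\Bigl(\rho+\sum_j\Delta_j+\Delta_0'+\Delta_1'+\Delta''\Bigr).\tag{13}$$

Let $e_j=\|f-Q_jf\|_B$. By (9), $e_{j_*}\le C\rho$. Also, for $l\in\{j-1,j\}$,
$$\|f_j-Q_lf_j\|_B\le C(m2^jr^{k_j})^{-s}\le C\rho\,\omega_j^{-2}.$$
The case $l=j-1$ gives $e_{j-1}\le\|f-f_j\|_B+C\rho\,\omega_j^{-2}$. Apply (10) to $f-f_j$ with $p_j$ in place of $p$, and use the case $l=j$. This yields
$$e_{j-1}\le(1+\omega_j^{-2})\bigl(e_j+\Delta_j+C\rho\,\omega_j^{-2}\bigr).$$
The product of the factors $1+\omega_j^{-2}$ is bounded, so $e_0\le C(\rho+\sum_j\Delta_j)$.

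Next, (9) and (10) give
$$\|f-f\circ\psi_u\|_{A_u}\le2\Delta_u'+C\rho\qquad(u=0,1).\tag{14}$$
In each cell, $Q_0f$ is a single polynomial $v$ on $B$. The map $v\mapsto v-v\circ\psi_0$ multiplies the coefficient of $y^l$ by $1-r^{-l}$, so its kernel consists of the constants. By equivalence of norms, and since $(0,a/2)\subset A_0\cap B$,
$$\|v-v(0)\|_B\le C\|v-v\circ\psi_0\|_{(0,a/2)}\le C(e_0+\Delta_0'+\rho).$$
The function $g=f-v(0)$, defined cell by cell, therefore satisfies $\|g\|_B\le C(e_0+\Delta'_0+\rho)$.

Since $\psi_1$ maps $(0,1)$ onto $(b,1)$ and $(0,b)\subset B$,
$$\|g\|_2\le\|g\|_B+r^{-1/2}\|g\circ\psi_1\|_2\le\|g\|_B+r^{-1/2}\bigl(\|g\|_2+\|f-f\circ\psi_1\|_2\bigr).$$
Move $r^{-1/2}\|g\|_2$ to the left and use (14). As $\|f-1\|_2\le\|f-\bar f\|_2+\Delta''\le\|g\|_2+\Delta''$, we obtain (13).

*Step 2: the sum of the radii.* Test $\Delta'_0$, $\Delta'_1$ and $\Delta''$ with error $\alpha'$ each. By (7), (8), (11) and (12), their radii are at most $C\rho$.

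Test $\Delta_j$ with error $\alpha'\omega_j^{-2}$. We have $2^{j+p_j}r^{k_j}\le C\omega_j^C2^{j_*}$ and $j_*\le C\log n$, so (12) verifies the hypothesis of Lemma 5.3. By Lemma 2.1, $\pi_{W_k}\asymp r^{-k(1-d)}$. The radius (8) is thus at most
$$R_j=C\omega_j^C\Bigl[\bigl(n^{-1}(m2^{j_*})^{1/2}\,2^{(j_*-j)(1/2-d)}\bigr)^{1/2}+2^{j_*}\varepsilon\Bigr].$$
By (11), the expression under the square root has order
$$\rho^2\,2^{-j(1/2-d)}\ \text{ if }d<1/2,\qquad \rho^2\,2^{-(j_*-j)(d-1/2)}\ \text{ if }d\ge1/2.$$
Both are at most $\rho^22^{-(\omega_j-1)|d-1/2|}$. Each value of $\omega_j$ occurs at most twice, and by (12) the terms containing $\varepsilon$ sum to $o(\rho)$. Hence $\sum_jR_j\le C\rho$ if $d\ne1/2$, and $\sum_jR_j\le\rho(\log n)^C$ if $d=1/2$.

*Step 3: the combined test.* Reject when any of these tests rejects. The size is at most $7\alpha'+o(1)$. Suppose that $\|f-1\|_2$ is at least the bound in the theorem, with $C$ large. By (13), for each regular anchor configuration some functional is at least its radius. The type II error is therefore at most $\alpha'+o(1)$, uniformly in $f$. The two errors sum to less than $\alpha$ for large $n$. $\blacksquare$

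**Examples.** Let $s>1/2$. In (a)–(c), $m$ is fixed.

(a) For $c=1/2$, we have $d=\min(1,\log2/\log r)$. Hence
$$\delta_{n,m}\asymp\begin{cases}n^{-2s/(4s+1)},&1<r<4,\\ n^{-s/(2s+1-\log2/\log r)},&r>4.\end{cases}$$
At $r=4$ the first expression holds up to logarithmic factors.

(b) If $r>4$, then $d<1/2$ for every $c$. No choice of the centrality parameter restores the rate of the full sample.

(c) If $cr^2<r-1$, then $\delta_{n,m}\asymp n^{-s/(2s+1)}$, the usual rate for *estimating* the density. This is the range $c<1/4$ and $|2cr-1|<\sqrt{1-4c}$, which also appears as a separate case in the exact distribution of the domination number in Ceyhan (2020).

(d) For the choice $m\asymp\sqrt n$ used in that article, the digraph loses a power of $n$ exactly when $d<1/2$ and $s<3/4$. For $s\ge3/4$, the cell counts alone attain the rate of the full sample. $\square$

## 6 Discussion and Conclusions

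The value $r^*$, at which the domination number has a non-degenerate limit, is also the largest expansion parameter for which the PICD identifies uniformity among densities bounded away from zero and infinity. For larger $r$, no graph statistic gives a test that is consistent against all such densities with $m$ fixed.

Smoothness compensates for this loss over a further range of parameters. For $s>1/2$, the digraph retains the exponent of the full sample as long as $d\ge1/2$. When $d<1/2$, that exponent is recovered only if $m\ge n^{2/(4s+1)-o(1)}$. This is essentially the number of cells at which a $\chi^2$ test on the counts already attains it.

Some questions remain. We have not proved a matching upper bound for $s\le1/2$ in general, and we have not determined the logarithmic factors when $d=1/2$ or $cr^2=r-1$. Our tests use the value of $s$ and are not tuned for small samples. Random reference points are not treated.

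## SUPPLEMENTARY MATERIALS

### S1 Proof of Lemma 2.1

**Part (1).** Extend $T$ to $a$ and $1$ by left continuity. By (2), each $t_w$ equals $1$ or belongs to the forward orbit of $ra$. This orbit ends on entering $(a,b]$, so it has at most one point there.

**Parts (2) and (3) when $ra\le b$.** Since $ra=\min(rc,1)$ and $b=1-1/r$, this condition is equivalent to $cr^2\le r-1$. By (2), a $0$ can be followed only by a $0$. The nonempty cylinders are therefore $[1^j0^{k-j}]$ for $0\le j\le k$, and $t_w\le ra$ unless $w=1^k$. Thus $\nu_k=k+1$ and $W_k=\{1^k\}$. The survivor set is covered by $k+1$ intervals of length at most $r^{-k}$, so $d=0$.

**Parts (2) and (3) when $ra>b$.** The sequence $\nu_k$ is submultiplicative. Hence $\beta=\lim\nu_k^{1/k}$ exists and $\nu_k\ge\beta^k$.

Let $W_k'$ consist of the words in $W_k$ that begin with $0$. If $w\in W_k$ and $v\in W_l'$, then $t_{w0}=ra=t_0$, so $t_{wv}=t_v$. It follows that $|W'_k|$ is supermultiplicative and that $|W_k|$ is nondecreasing. Thus $\beta_1=\lim|W_k'|^{1/k}\le\beta$ exists and $|W'_k|\le\beta_1^k$. For large $j$, both $0^{j+2}$ and $010^j$ belong to $W'_{j+2}$, so $\beta_1>1$.

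Every word in $W_k$ is $1^k$ or has the form $1^{k-j}v$ with $v\in W_j'$. Hence $|W_k|\le C\beta_1^k$. A word $w$ has two nonempty extensions only if $t_w>b$, and then $w0\in W_{|w|+1}$. Therefore
$$\nu_k\le\sum_{j=0}^k|W_j|\le C\beta_1^k,$$
which gives $\beta_1=\beta$. For any $l\ge1$, the same sum gives
$$\beta^k\le\nu_k\le C\beta^{k-l}+l\,|W_k|.$$
Taking $l$ large and fixed, we obtain $|W_k|\asymp\nu_k\asymp\beta^k$.

We next show that $\beta=r^d$. Covering by cylinders gives $d\le\log\beta/\log r$. For the converse we use the following fact (Hutchinson, 1981). If $M$ similarities of ratio $\lambda<1$ map a bounded open interval onto disjoint subintervals of itself, then their attractor has Hausdorff dimension $\log M/\log(1/\lambda)$. This applies to the maps $\psi_w$, $w\in W'_k$, on $(0,ra)$. Apart from countably many endpoints, their attractor lies in the survivor set. So $d\ge\log|W_k'|/(k\log r)$, and we let $k\to\infty$.

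Finally, the intervals $\psi_w((a,b))$, $w\in\bigcup_kW_k$, are disjoint, because they correspond to different itineraries into the hole. Hence $\sum_k|W_k|r^{-k}<\infty$, and $d<1$.

**Part (4).** We always have $\nu_k\le2^k$. If $r\ge1/c$, then $ra=1$ and every word has $t_w=1$, so $\nu_k=2^k$. $\blacksquare$

### S2 Proof of Lemma 2.2

**Regular anchors.** Call the anchors regular if none has local coordinate $c$ and, in every cell, each interval $J$ with $|J|\ge\varepsilon$ contains between $\kappa(n/m)|J|$ and $C(n/m)|J|$ anchors.

Divide each cell into equal intervals of length between $\varepsilon/4$ and $\varepsilon/3$. There are $O(n)$ of these, and each has expected anchor count $\asymp(\log n)^2$. By Chernoff's bound, with probability $1-o(1)$ all counts are within a factor two of their means. This implies regularity, with constants depending on $\Gamma$. From now on we fix regular anchors and work in one cell.

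**An observable monotone coordinate.** With $z$ ranging over the anchors of the cell, define the nondecreasing function
$$\Phi(y)=\frac mn\Bigl(\#\{z\in\Lambda_0:Tz\le y\}+\#\{z\in\Lambda_1:Tz<y\}\Bigr).$$
By (1), $(n/m)|\Phi(x)-\Phi(y)|$ is the number of anchors $z$ for which $N(z)$ contains exactly one of $x$ and $y$. This can be read from the arcs, using $z\in N(z)$. Comparing with two anchors that have different values of $\Phi$, we see that $\Phi$ is observable up to an additive constant and a sign. The constant plays no role below. We first assume that the sign is known.

The sets $T(\Lambda_0)$ and $T(\Lambda_1)$ cover $(0,1)$. Regularity therefore gives
$$\kappa(y-x)-C\varepsilon\le\Phi(y)-\Phi(x)\le C(y-x+\varepsilon)\qquad(x<y).\tag{S1}$$
In particular, there is a constant $C_1$ such that $\Phi(y)>\Phi(x)$ whenever $y-x\ge C_1\varepsilon$.

**An observable approximation of $T$.** Say that $x$ has *type 0* if some anchor $z\notin N(x)$ has $\Phi(z)>\Phi(x)$. In that case let $Sx$ be such an anchor with the least $\Phi$. Define *type 1* with the inequality reversed, and let $Sx$ be such an anchor with the greatest $\Phi$. Break ties by labels. We claim:

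- (a) A point $x$ of type $u$ lies in $\Lambda_u$, and $|Sx-Tx|\le C\varepsilon$.
- (b) A point without a type lies within $C\varepsilon$ of $H$. If $r<r^*$ and $n$ is large, the only such point is $c$.

If $x$ has type 0, then $N(x)$ omits a point to the right of $x$. By (1), $x\in\Lambda_0$ and $Sx\ge Tx$.

Now let $x\in\Lambda_0$ with $Tx+(C_1+1)\varepsilon<1$. There is an anchor $z$ between $Tx+C_1\varepsilon$ and $Tx+(C_1+1)\varepsilon$. It shows that $x$ has type 0 and that $\Phi(Sx)\le\Phi(z)$. Hence $Sx<z+C_1\varepsilon$.

For the remaining $x\in\Lambda_0$ we have $Tx\ge1-C\varepsilon$. Then the bound in (a) is automatic, and $x\ge a-C\varepsilon$. If $r<r^*$, there are no such $x$ for large $n$, because $rc<1$. The argument for $\Lambda_1$ is symmetric and uses $r(1-c)<1$. This proves (a) and (b).

If $x,Sx,\dots,S^{k-1}x$ have types $w_1,\dots,w_k$, then (a) and the contraction of the maps $\psi_u$ give
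$$|x-\psi_w(S^kx)|\le C\varepsilon\sum_{j\ge1}r^{-j}=:C_2\varepsilon.\tag{S2}$$

**The sign of $\Phi$ when $r\ge r^*$.** Reversing the sign interchanges the types and leaves $S$ unchanged.

If $ra=1$, then $a+b=1$ and (1) is invariant under reflection. We choose either sign and reflect the coordinate if necessary.

If $ra<1$, then $T(\Lambda_1)=(0,1)$ while $T(\Lambda_0)=(0,ra)$. By (a), (b) and (S1), for large $n$ the values $\Phi(Sz)$ have larger diameter over the anchors of type 1 than over those of type 0. This determines the sign.

**Part (1).** Here $H=\{c\}$. Follow $x,Sx,\dots$ for $\lceil\log_r(1/\varepsilon)\rceil$ steps, stopping earlier at a point without a type. Let $w$ be the word of types met, and put $\hat x=\psi_w(c)$. Either $r^{-|w|}\le\varepsilon$, or the last point is within $C\varepsilon$ of $c$. In both cases (S2) gives $|\hat x-x|\le C\varepsilon$.

If $r<r^*$, we choose the sign arbitrarily. For $x\ne c$ the process does not stop early. The wrong sign replaces $w$ by its complement $\bar w$, and $\psi_{\bar w}(y)=1-\psi_w(1-y)$. So in that case $\hat x$ is within $C\varepsilon$ of $1-x$, as the lemma allows.

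**Part (2).** Let $A_0$ be the set where $\Phi$ is at most its greatest value at an anchor of type 0. Let $B$ be the set where $\Phi$ is at most its least value at an anchor of type 1. By (a), (b) and (S1), these are initial intervals whose right endpoints are within $C\varepsilon$ of $a$ and $b$, respectively, and $(0,b)\subset B$. Since $a<ra$ and $b<t_*$, the required inclusions hold for large $n$.

For $A\in\{A_0,A_1,B\}$, the values of $\Phi$ at the anchors in $A$ span an interval of length $\asymp1$. Divide that interval into $2^j$ equal parts, and cut $A$ at the corresponding $2^j-1$ levels of $\Phi$. The resulting partitions are nested and observable. By (S1), their intervals have length $\asymp2^{-j}$ as long as $2^j\varepsilon$ is sufficiently small.

**Part (3).** For $w$ of length $k$, let $E(w,J)$ be the set of $x$ such that $x,Sx,\dots,S^{k-1}x$ have types $w_1,\dots,w_k$ and $S^kx\in J$. These sets are observable and are disjoint as stated. By (S2), every point of $E(w,J)$ lies within $C_2\varepsilon$ of $\psi_w(J)$.

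Conversely, let $x\in\psi_w(J)$ be at distance at least $C_3\varepsilon$ from the endpoints of $\psi_w(J)$, where $C_3$ is large. Suppose that its first $j$ types are $w_1,\dots,w_j$, for some $0\le j\le k$. Then (S2) gives $|T^jx-S^jx|\le C_2r^j\varepsilon$. So $S^jx$ lies in the interval $T^j\psi_w(J)$, at distance at least $(C_3-C_2)r^j\varepsilon$ from its endpoints.

If $j<k$, this interval is contained in $\Lambda_{w_{j+1}}$, and (a) and (b) show that $S^jx$ has type $w_{j+1}$. If $j=k$, the interval is $J$. By induction $x\in E(w,J)$. Hence $|E(w,J)\triangle\psi_w(J)|\le2(C_2+C_3)\varepsilon$. $\blacksquare$
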